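\documentclass[12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{mathptmx}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{xspace}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\cost}{cost}
\newcommand{\NN}{\mathbb{Z}_+}
\newcommand{\mods}{\mathcal{M}}
\newcommand{\CMJ}{\textrm{FCMJ}\xspace}

\begin{document}

\title{{\LARGE\bfseries On the complexity of a maintenance problem with setup costs of comparable size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that, on hierarchical systems with a fixed number of components, the frequency-constrained maintenance jobs problem can be solved exactly in time polynomial in the input length and in the ratio between the largest and the smallest positive setup cost. In contrast, with three components and two overlapping modules, it is NP-complete even if every setup cost equals one. Both statements follow from a dichotomy that covers every fixed system of modules.
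\end{abstract}

\maketitle

In the Frequency-Constrained Maintenance Jobs problem, or \CMJ problem, each component of a machine receives an integer maintenance period that may not exceed a given limit. Components that are serviced together share the cost of opening the modules that contain them~\cite{DH,Levi}.

Schulz and Telha~\cite{ST} proved that \CMJ is at least as hard as integer factorization, already for two components in one module. To factor $M$, they make one component about $M^3$ times as expensive as the module. This raises a question: can a small system be hard when its setup costs are of comparable size? Small costs do not shrink the set of feasible schedules, which is exponentially large, and they do not remove the least common multiples from the objective.

In this paper, we show that the answer depends on how the modules overlap. A hierarchy with any fixed number of components is solvable in polynomial time if the ratios between its positive costs are polynomially bounded. The smallest system that is not a hierarchy is NP-complete with unit costs. More generally, one combinatorial condition determines which of the two behaviors a system has.

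Section~\ref{sec:model} describes the model and related work. Section~\ref{sec:linked} introduces the condition and states the dichotomy. The algorithm is in Section~\ref{sec:alg} and the hardness proof is in Section~\ref{sec:hard}; each starts with an outline.

\section{The \CMJ model}\label{sec:model}

A \emph{system} consists of components $1,\dots,n$ and a family $\mods$ of nonempty sets of components, called \emph{modules}. It is \emph{hierarchical} if any two modules are disjoint or nested. The assembly trees of~\cite{ST} give hierarchical systems, once each module is identified with its set of components.

An instance specifies a cycle limit $f_c\in\NN$ and a rational setup cost $K_c\geq0$ for each component $c$, and a rational setup cost $K_S>0$ for each module $S$. All numbers are written in binary. Modules of cost zero are left out of $\mods$, which keeps a hierarchical system hierarchical. The \emph{spread} of the instance is the least integer $K\geq2$ such that the sum of all setup costs is at most $K$ times the smallest positive one.

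Component $c$ is maintained at the multiples of its cycle time $q_c$, and a module is opened whenever one of its components is maintained. For a finite set $Q$ of positive rationals, let $d(Q)$ be the long-run number of points per unit of time in $\bigcup_{a\in Q}a\mathbb{Z}$. Writing $q_S=\{q_c:c\in S\}$, the problem is
\begin{align*}
\min\ &\cost(q)=\sum_{c=1}^n\frac{K_c}{q_c}+\sum_{S\in\mods}K_S\,d(q_S)\tag{\CMJ}\\
\text{subject to}\quad&q_c\leq f_c,\quad q_c\in\NN\qquad\text{for all }c.
\end{align*}
Its decision version asks whether the minimum is at most a given rational.

Throughout, a multiple of a number means an integer multiple, and $\lcm$ denotes the least positive common multiple. By inclusion-exclusion,
\begin{equation}\label{eq:ie}
d(Q)=\sum_{\emptyset\neq Q'\subseteq Q}\frac{(-1)^{\abs{Q'}+1}}{\lcm(Q')},
\end{equation}
so the decision version is in NP for every fixed system. The function $d$ is monotone and subadditive, and $d(\lambda Q)=d(Q)/\lambda$. We also use the Heilbronn--Rohrbach inequality~\cite{Hei,Roh}: for every finite $Q\subseteq\NN$,
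\begin{equation}\label{eq:hr}
1-d(Q)\geq\prod_{a\in Q}\left(1-\frac1a\right).
\end{equation}

The model goes back to van Dijkhuizen and van Harten~\cite{DH}. Levi et al.~\cite{Levi} allow submodular setup costs and give approximation algorithms; overlapping modules are a special case of their cost structure. The closest complexity result is the one in~\cite{ST}, which uses an exponential spread. For the related joint replenishment problem, Cohen-Hillel and Yedidsion~\cite{CY} prove strong NP-hardness with an unbounded number of items. Schulz and Telha~\cite{STjrp} prove that a two-item variant is NP-hard under randomized reductions, again with exponential costs. Their reduction encodes the search for a divisor in an interval, and Section~\ref{sec:hard} uses an approximate form of that search. In Section~\ref{sec:step1}, we group cycle times that are connected through small common multiples. This idea appears in Segev's approximation scheme for continuous-time joint replenishment~\cite{Seg}; here it serves to describe exact integer optima.

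\section{Linked systems}\label{sec:linked}

We call a system \emph{linked} if it has the following property:
\begin{quote}
whenever two modules $S$ and $S'$ intersect, any $i\in S$ and $j\in S'$ lie together in some module contained in $S\cup S'$.
\end{quote}
Hierarchical systems are linked, because $S\cup S'$ is then $S$ or $S'$. So is the system of all intervals of $\{1,\dots,n\}$, and so is the system of all pairs. The system with modules $\{1,3\}$ and $\{2,3\}$ is not linked.

\begin{theorem}\label{thm:main}
Fix a system with $n$ components.
\begin{enumerate}
\item[(a)] If it is linked, then an optimal schedule can be computed in time $K^{\gamma(n)}L^{O(1)}$. Here $K$ is the spread, $L$ is the input length, $\gamma(n)$ depends only on $n$, and the exponent of $L$ is an absolute constant.
\item[(b)] If it is not linked, then the decision version of \CMJ is NP-complete, even if all components and modules have setup cost $1$.
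\end{enumerate}
\end{theorem}

\begin{corollary}
On hierarchical systems with a fixed number of components and spread polynomial in the input length, \CMJ is solvable in polynomial time. Hence these instances are not integer-factorization hard, unless integers can be factored in polynomial time.
\end{corollary}

We will need the defining property for longer chains of modules.

\begin{lemma}\label{lem:chain}
In a linked system, let $S_1,\dots,S_m$ be modules such that consecutive ones intersect. Then any $i\in S_1$ and $j\in S_m$ lie together in a module contained in $S_1\cup\dots\cup S_m$.
\end{lemma}
\begin{proof}
The case $m=1$ is trivial. Otherwise, take $c\in S_{m-1}\cap S_m$. By induction, some module $S\subseteq S_1\cup\dots\cup S_{m-1}$ contains $i$ and $c$. Apply the definition to $S$ and $S_m$.
\end{proof}

\section{An exact algorithm for linked systems}\label{sec:alg}

We first outline the argument. In Step 1, we show that in an optimal schedule the openings of each module follow a pattern of bounded complexity, stretched by the smallest cycle time in the module. The bound depends on $n$ and $K$, but not on the cycle limits. In Step 2, we show that guessing these patterns leaves a problem without least common multiples. It is defined on a rooted forest with parent function $\pi$ and weights $w_v\geq0$:
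\begin{align}
\min\ &\sum_v\frac{w_v}{x_v}\notag\\
\text{subject to}\quad&x_{\pi(v)}\text{ divides }x_v&&\text{for every non-root }v,\tag{N}\label{eq:nested}\\
&x_v\leq f_v,\quad x_v\in\NN&&\text{for every }v.\notag
\end{align}
The quotients $x_v/x_{\pi(v)}$ can still be exponentially large. In Step 3, we compute a short list of candidates for each of them.

We scale the costs so that the smallest positive one is $1$, and we move each positive cost $K_c$ to a module $\{c\}$. Adding singletons keeps the system linked. Thus, in this section,
\[
\cost(q)=\sum_{S\in\mods}K_S\,d(q_S),\qquad K_S\geq1,\qquad\sum_{S\in\mods}K_S\leq K.
\]
We will twice round a number $g$ down to a multiple of a number $s\leq g$, using
\begin{equation}\label{eq:floor}
\frac{g}{s\lfloor g/s\rfloor}\leq1+\frac{2s}{g}.
\end{equation}

\subsection{Step 1}\label{sec:step1}

Fix an optimal schedule $q$, and number the components so that $q_1\leq\dots\leq q_n$. The \emph{leader} of a module is its component of smallest index. A component $j\in S$ is \emph{primitive} in $S$ if no member of $q_S$ is a proper divisor of $q_j$. For every $c\in S$, there is a primitive $j\leq c$ in $S$ such that $q_j$ divides $q_c$. In particular, the primitive components determine when $S$ is opened.

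Let $H_0=16n^2K$, and let $H_k=H_{k-1}^{(5n)^{n+1}}$ for $k=1,\dots,n$.

\begin{lemma}\label{lem:structure}
If $k$ is primitive in a module with leader $i$, then $\lcm(q_i,q_k)\leq H_k\,q_i$.
\end{lemma}
\begin{proof}
We use induction on $k$. Call the module $S^*$, and let $H=H_{k-1}$.

\medskip\noindent\emph{Finding a gap.}
Put $q_0=1$ and $Y_s=Hq_k/q_s$ for $0\leq s\leq k$, so that $Y_k=H$. If $Y_s<Y_{s+1}^{4n+1}$ for all $s<k$, then $q_k\leq Y_0\leq H^{(5n)^n}$, and we are done. Otherwise, let $t<k$ be the largest index with $Y_t\geq Y_{t+1}^{4n+1}$, and let $Y=Y_{t+1}$. Then
\begin{equation}\label{eq:gap}
q_{t+1}\geq Y^{4n}q_t,\qquad H\leq Y\leq H^{(5n)^n},\qquad\frac{16n^2K}{q_{t+1}}\leq\frac{Y}{q_k}.
\end{equation}
Let $U=\{t+1,\dots,n\}$, and call a module \emph{upper} if it is contained in $U$. For $X\subseteq U$ and a positive rational vector $p$ indexed by $U$, define
\[
\cost_X(p)=\sum_{S\text{ upper}}K_S\,d(p_{S\cap X}),\qquad
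\Gamma=\sum_{S\text{ not upper}}K_S\,d(q_{S\setminus U}).
\]
By monotonicity,
\begin{equation}\label{eq:lower}
\cost(q)\geq\Gamma+\cost_U(q).
\end{equation}

\medskip\noindent\emph{Clusters.}
Call $p$ \emph{admissible} if $q_{t+1}/2\leq p_c\leq q_c$ for all $c\in U$. Given such a $p$, join $a,b\in U$ by an edge if they lie in a common upper module and $\lcm(p_a,p_b)\leq Y^2q_k$. The \emph{clusters} of $p$ are the connected components of this graph. Summing over the clusters $X$, we have
\begin{equation}\label{eq:split}
\sum_X\cost_X(p)\leq\cost_U(p)+\frac{1}{16Yq_k},
\qquad
\sum_X\cost_X(p)\leq\frac{2nK}{q_{t+1}}\leq\frac{Y}{8q_k}.
\end{equation}
For the first bound, note that two members of an upper module that lie in different clusters are maintained together at a rate below $1/(Y^2q_k)$, and that $n^2K\leq Y/16$. The second follows from subadditivity and~\eqref{eq:gap}.

All $p_c$ in a cluster $X$ are multiples of one rational $g_X$ with
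\begin{equation}\label{eq:g}
g_X\geq q_{t+1}/Y^{3n-2}.
\end{equation}
To see this, start with $g=p_a$ for some $a\in X$ and grow a spanning tree of $X$. When a new vertex $b$ is attached to an old vertex $a$, divide $g$ by the integer $\lcm(p_a,p_b)/p_b\leq2Y^2q_k/q_{t+1}\leq Y^3$. Afterwards, $p_b$ is a multiple of $g$ as well. There are at most $n-1$ divisions, and initially $g\geq q_{t+1}/Y$.

\medskip\noindent\emph{Rounding.}
We claim that every admissible $p$ satisfies
\begin{equation}\label{eq:round}
\cost(q)\leq\Gamma+\cost_U(p)+\frac{1}{2Yq_k}.
\end{equation}
For a cluster $X$ of $p$, consider the leaders $\ell\leq t$ of the non-upper modules that meet $X$. Let $s_X$ be the least common multiple of their cycle times, or $1$ if there are none.

Let $\ell'$ be the largest of these leaders, and let $\ell$ be another one. Their modules both meet $X$, and $X$ is connected through upper modules. This gives a chain of modules whose union has smallest element $\ell$. By Lemma~\ref{lem:chain}, some module with leader $\ell$ contains $\ell'$. Choose a primitive $j\leq\ell'$ in it with $q_j\mid q_{\ell'}$. Since $j<k$, the induction hypothesis gives
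\[
\frac{q_\ell}{\gcd(q_\ell,q_{\ell'})}\leq\frac{q_\ell}{\gcd(q_\ell,q_j)}=\frac{\lcm(q_\ell,q_j)}{q_j}\leq H.
\]
Hence $s_X\leq H^nq_{\ell'}$. In all cases $s_X\leq Y^nq_t$, so \eqref{eq:gap} and~\eqref{eq:g} give $s_X/g_X\leq Y^{-2}$.

Now keep $q_1,\dots,q_t$, and give each $c\in X$ the cycle time
\[
\frac{p_c}{g_X}\,s_X\lfloor g_X/s_X\rfloor.
\]
This is a positive multiple of $s_X$ and is at most $p_c$, so the new schedule is feasible. In a non-upper module, every new cycle time is a multiple of that of the leader. These modules therefore cost exactly $\Gamma$ in total. By subadditivity, \eqref{eq:floor} and~\eqref{eq:split}, the upper modules cost at most
\[
(1+2Y^{-2})\sum_X\cost_X(p)\leq\cost_U(p)+\frac{1}{16Yq_k}+\frac{1}{4Yq_k}.
\]
As $q$ is optimal, \eqref{eq:round} follows.

\medskip\noindent\emph{The module $S^*$ is upper.}
Suppose it is not. Since $k$ is primitive and $q_k>q_t$, the integers $q_c/\gcd(q_c,q_k)$ with $c\in S^*\setminus U$ are all at least $2$. They take at most $n-1$ distinct values. By~\eqref{eq:hr}, the proportion of multiples of $q_k$ that are divisible by no member of $q_{S^*\setminus U}$ is at least $\prod_{a=2}^n(1-1/a)=1/n$. Thus we may add $1/(nq_k)$ to the right-hand side of~\eqref{eq:lower}. This contradicts~\eqref{eq:round} for $p=q$.

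\medskip\noindent\emph{Components $i$ and $k$ lie in the same cluster of $q$.}
Suppose they do not. By Dirichlet's approximation theorem, there are integers $a$ and $b$ with
\[
1\leq b\leq Y/4,\qquad\abs{bq_k-aq_i}\leq4q_i/Y.
\]
Here $a\geq1$, because $q_k\geq q_i$ and $Y\geq16$. Let $m\leq m'$ be the numbers $aq_i$ and $bq_k$ in increasing order. Obtain $p$ from $q$ by multiplying one cluster by $m/m'$: the cluster of $i$ if $m'=aq_i$, and the cluster of $k$ otherwise. Since $m\geq q_i$, we have $m/m'\geq1/2$, so $p$ is admissible.

By~\eqref{eq:split}, the cost of the rescaled cluster grows by at most
\[
\frac{m'-m}{m}\cdot\frac{Y}{8q_k}\leq\frac1{2m}.
\]
On the other hand, $m$ is a common multiple of $p_i$ and $p_k$. Two different clusters of $q$ now share the openings of $S^*$ at the multiples of $m$, which saves at least $1/m$. Summing over the clusters $X$ of $q$, and using $m\leq Yq_k/4$ and~\eqref{eq:split}, we obtain
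\[
\cost_U(p)\leq\sum_X\cost_X(q)-\frac1{2m}\leq\cost_U(q)+\frac1{16Yq_k}-\frac{2}{Yq_k}.
\]
Together with~\eqref{eq:round}, this contradicts~\eqref{eq:lower}.

\medskip
Finally, let $X$ be the cluster of $q$ that contains $i$ and $k$. Then $q_iq_k/g_X$ is a common multiple of $q_i$ and $q_k$, and $q_k/g_X\leq Y^{3n}\leq H_k$ by \eqref{eq:gap} and~\eqref{eq:g}.
\end{proof}

\subsection{Step 2}

The order of the components determines a forest. Let $P(c)$ be the set of all $i<c$ that lead a module containing $c$. If $P(c)$ is empty, then $c$ is a root. Otherwise, its parent is $\pi(c)=\max P(c)$.

\begin{lemma}\label{lem:forest}
Every member of $P(c)$ is an ancestor of $c$.
\end{lemma}
\begin{proof}
Let $j=\pi(c)$, and let $i\in P(c)$ with $i<j$. There are modules $S$ and $S'$ with leaders $i$ and $j$ that both contain $c$. Some module inside $S\cup S'$ contains $i$ and $j$, and its leader is $i$. Thus $i\in P(j)$, and the statement follows by induction on $c$.
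\end{proof}

Let $\Lambda=nH_n^{n^4}$. Given integers $\kappa_c\in[1,\min\{\Lambda,f_c\}]$ for the components and $D_S\in[1,\Lambda]$ for the modules, consider the instance of~\eqref{eq:nested} on this forest with limits $\lfloor f_c/\kappa_c\rfloor$ and weights
\begin{equation}\label{eq:weights}
w_i=\frac{\Lambda}{\kappa_i}\sum_{S\text{ with leader }i}K_SD_S.
\end{equation}
Each weight is either $0$ or at least $1$, and their sum is at most $K\Lambda^2$.

\begin{lemma}\label{lem:guess}
For some choice of $\kappa$ and $D$, every optimal solution $\tilde x$ of this instance gives an optimal schedule $\tilde q_c=\kappa_c\tilde x_c$.
\end{lemma}
\begin{proof}
Let $E$ be the product of the integers $\lcm(q_i,q_j)/\gcd(q_i,q_j)$ over all pairs $i<j$ such that $j$ is primitive in some module with leader $i$. By Lemma~\ref{lem:structure}, each factor is at most $H_n^2$, so $E\leq H_n^{n^2}$.

For a module $S$ with leader $i$, set $D_S=Eq_i\,d(q_S)$, which lies in $[E,nE]$. Every primitive cycle time of $S$ divides $Eq_i$. Applying~\eqref{eq:ie} to these cycle times shows that $D_S$ is an integer.

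We define $\kappa$ one prime at a time. Let $\nu(\cdot)$ denote the exponent of the prime in a rational number, and let $e=\nu(E)$. Put $\Delta_c=\nu(q_c/q_{\pi(c)})$ for a non-root and $\Delta_c=\nu(q_c)$ for a root. Then $\Delta_c\geq-e$. Indeed, for a non-root, $q_c$ is a multiple of a primitive cycle time in a module led by $\pi(c)$. Set
\[
\nu(\kappa_c)=\sum_v\min\{\Delta_v,ne\},
\]
where $v$ runs over $c$ and its ancestors.

Consider the sum of these minima along any path. If no term is truncated, it equals the sum of the $\Delta_v$. Otherwise, it is at least $ne-(n-1)e=e$. It follows that $0\leq\nu(\kappa_c)\leq n^2e$, so $\kappa_c$ is a positive divisor of $E^{n^2}$. It also follows that
\begin{equation}\label{eq:val}
\nu(\kappa_c/\kappa_i)\geq\min\{\nu(q_c/q_i),e\}\qquad\text{for every ancestor $i$ of $c$.}
\end{equation}
Let $x_c=q_c/\kappa_c$. Then $\nu(x_c)$ is the sum of $\max\{\Delta_v-ne,0\}$ over $c$ and its ancestors. Hence $x$ is integral, $\kappa_c\leq f_c$, and $x$ is feasible for~\eqref{eq:nested}.

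Now let $\tilde x$ be any feasible solution of~\eqref{eq:nested}. The schedule $\tilde q_c=\kappa_c\tilde x_c$ is feasible. Consider a module $S$ with leader $i$, a component $c\in S\setminus\{i\}$, and a primitive $j\in S$ with $q_j\mid q_c$. By Lemma~\ref{lem:forest}, $i$ is an ancestor of $c$. For every prime, the right-hand side of~\eqref{eq:val} is at least $\nu(q_j/q_i)$. So $\kappa_c/\kappa_i$ is a multiple of $q_j/q_i$, and
\[
\tilde q_c=\frac{\kappa_c}{\kappa_i}\cdot\frac{\tilde x_c}{\tilde x_i}\cdot\tilde q_i
\quad\text{is a multiple of}\quad\frac{\tilde q_i}{q_i}\,q_j.
\]
Thus every member of $\tilde q_S$ is a multiple of a member of $(\tilde q_i/q_i)\,q_S$, which gives
\[
d(\tilde q_S)\leq\frac{q_i}{\tilde q_i}\,d(q_S)=\frac{D_S}{E\kappa_i\tilde x_i}.
\]
Summing over the modules, we get $E\Lambda\cost(\tilde q)\leq\sum_iw_i/\tilde x_i$, with equality for $\tilde x=x$. An optimal $\tilde x$ therefore satisfies $\cost(\tilde q)\leq\cost(q)$.
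\end{proof}

\subsection{Step 3}

We now solve~\eqref{eq:nested} on a forest with at most $n$ nodes. We assume that each weight is $0$ or at least $1$, and that the weights sum to at most an integer $W\geq2$. The notation $O_n(\cdot)$ hides constants that depend only on $n$.

A node of weight $0$ may copy the value of its parent, or take the value $1$ if it is a root. We merge it into its parent, keeping the smaller limit, or we delete it. So all weights are at least $1$, and there are at most $W$ nodes. We also replace each limit by the smallest limit in its subtree, so that $f_{\pi(v)}\leq f_v$.

Let $T_v$ be the subtree rooted at $v$. A \emph{real solution} on $T_v$ assigns real numbers $0<x_u\leq f_u$ to its nodes, such that $x_u/x_{\pi(u)}$ is an integer for all $u\neq v$. The constant solution $f_v$ costs at most $W/f_v$, so any solution that is at least as cheap has $x_v\geq f_v/W$. This leaves finitely many choices for the quotients. Hence the minimum cost $F_v$ of a real solution is attained, and $F_v\leq W/f_v$.

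For $0<s\leq f_v$, let $G_v(s)$ be the minimum cost of a real solution in which $x_v$ is a multiple of $s$. Then
\begin{equation}\label{eq:G}
F_v\leq G_v(s)\leq F_v+\frac{2W^2s}{f_v^2}.
\end{equation}
Indeed, if $s\leq f_v/W$, scale an optimal real solution down until $x_v$ is a multiple of $s$, and use~\eqref{eq:floor}. If $s>f_v/W$, the constant solution $s\lfloor f_v/s\rfloor$ costs at most $2W/f_v\leq2W^2s/f_v^2$.

The next lemma provides one short list that locates near-optimal solutions at every level of accuracy.

\begin{lemma}\label{lem:list}
For each node $v$, one can compute a set $\Xi_v$ of $W^{O_n(1)}$ rationals in $(0,f_v]$, using $W^{O_n(1)}$ arithmetic operations, with the following property. If $\delta\geq0$ and a real solution $x$ on $T_v$ costs at most $F_v+\delta/f_v^2$, then $0\leq\xi-x_v\leq2\delta$ for some $\xi\in\Xi_v$.
\end{lemma}
\begin{proof}
We work from the leaves upwards. A \emph{state} consists of a subtree $R\subseteq T_v$ containing $v$ and positive integers $r_u$ for $u\in R$. Its \emph{value} is $y=\min_{u\in R}f_u/r_u$. Its \emph{frontier} is the set of nodes outside $R$ whose parent is in $R$.

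We start with $R=\{v\}$ and $r_v=1$. A state is extended by choosing a frontier node $u$, a number $\xi\in\Xi_u$, and a positive integer $a$ with
\begin{equation}\label{eq:branch}
\abs{a-\frac{\xi}{r_{\pi(u)}\,y}}\leq4W^3,
\end{equation}
and then adding $u$ to $R$ with $r_u=a\,r_{\pi(u)}$. Let $\Xi_v$ consist of the values of all states that can be reached. Each state has $W^{O_n(1)}$ extensions by induction, and fewer than $n$ extensions can follow one another. This gives the bounds on size and time.

Let $x$ be as in the statement. We may assume that it is a cheapest real solution with the given $x_v$. Then its restriction to $T_u$ costs $G_u(x_{\pi(u)})$ for all $u\neq v$. Among the reachable states with $r_u=x_u/x_v$ for all $u\in R$, take one with $R$ maximal. Its value satisfies $x_v\leq y\leq f_v$. We show that $y-x_v\leq2\delta$.

Let $\eta$ be the maximum of $x_{\pi(u)}/f_u$ over the frontier, or $0$ if the frontier is empty. Form a new real solution by assigning $r_uy$ to each $u\in R$ and completing each frontier subtree optimally. This is possible because $r_{\pi(u)}y\leq f_{\pi(u)}\leq f_u$ for each frontier node $u$. The cost of $R$ decreases by at least $1/x_v-1/y$. By~\eqref{eq:G} and $y\leq f_u$, the cost of a frontier subtree $T_u$ increases by at most $2W^2r_{\pi(u)}y/f_u^2\leq2W^2\eta/x_v$. The new solution costs at least $F_v$, so
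\[
\frac1{x_v}-\frac1y\leq\frac{\delta}{f_v^2}+\frac{2W^3\eta}{x_v},
\qquad\text{and hence}\qquad y-x_v\leq\delta+2W^3\eta y.
\]

Suppose that $y-x_v>2\delta$. Then $\eta>0$ and $1-x_v/y\leq4W^3\eta$. Let $u$ be a frontier node that attains $\eta$, and put $s=x_{\pi(u)}$ and $a=x_u/s$. By~\eqref{eq:G} and the induction hypothesis, some $\xi\in\Xi_u$ satisfies $0\leq\xi/s-a\leq4W^2$. Moreover,
\[
0\leq\frac{\xi}{s}-\frac{\xi}{r_{\pi(u)}y}=\frac{\xi}{s}\left(1-\frac{x_v}{y}\right)\leq\frac{f_u}{s}\cdot4W^3\eta=4W^3.
\]
So $a$ satisfies~\eqref{eq:branch}, and $u$ can be added with $r_u=x_u/x_v$. This contradicts the maximality of $R$.
\end{proof}

\begin{lemma}\label{lem:nested}
Under the assumptions of this step, problem~\eqref{eq:nested} can be solved with $W^{O_n(1)}$ arithmetic operations.
\end{lemma}
\begin{proof}
Let $x$ be optimal. For a node $v$, let $s=x_{\pi(v)}$, or $s=1$ if $v$ is a root. A real solution on $T_v$ whose value at $v$ is a multiple of $s$ is integral. Hence the restriction of $x$ to $T_v$ costs $G_v(s)$. By~\eqref{eq:G} and Lemma~\ref{lem:list}, the integer $x_v/s$ is within $4W^2$ of $\xi/s$ for some $\xi\in\Xi_v$. We try all these choices from the roots downwards and keep the cheapest feasible outcome.
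\end{proof}

\subsection{Finalizing the algorithm}

The algorithm runs through all orders of the components and all choices of $\kappa$ and $D$. For each, it builds the forest and the weights~\eqref{eq:weights}, and solves~\eqref{eq:nested} by Lemma~\ref{lem:nested} with $W=K\Lambda^2$. It evaluates the resulting schedule by~\eqref{eq:ie}, and in the end it returns the cheapest schedule found. All these schedules are feasible, and one of them is optimal by Lemma~\ref{lem:guess}.

There are fewer than $2^n$ modules, and $\Lambda=K^{O_n(1)}$. The algorithm therefore performs $K^{O_n(1)}$ arithmetic, rounding and gcd operations. Apart from the enumerated integers, which are at most $K^{O_n(1)}$, every number results from $O_n(1)$ such operations on these integers and the input. So all numbers have $O_n(L+\log K)$ bits. Since $K\geq2$, factors that depend only on $n$ can be absorbed into $K^{\gamma(n)}$. This proves Theorem~\ref{thm:main}(a).

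\section{NP-hardness of systems that are not linked}\label{sec:hard}

The core of the proof is a three-component problem. For fixed positive integers $A,B,C,\alpha,\beta$, consider
\begin{align}
\min\ &\frac A{q_1}+\frac B{q_2}+\frac C{q_3}
+\alpha\left(\frac1{q_3}-\frac1{\lcm(q_1,q_3)}\right)\notag\\
&\qquad+\beta\left(\frac1{q_3}-\frac1{\lcm(q_2,q_3)}\right)\tag{V}\label{eq:V}\\
\text{subject to}\quad&q_c\leq f_c,\quad q_c\in\NN\qquad\text{for }c=1,2,3.\notag
\end{align}
The system with modules $\{1,3\}$ and $\{2,3\}$ and unit costs is the case $A=B=2$ and $C=\alpha=\beta=1$.

No large cost is available to fix a variable, so the cycle limits must do all the work. We choose them so that every cheap schedule satisfies $1/q_1=B/q_2+C/q_3$, with $q_3$ a common multiple of $q_1$ and $q_2$. Such a schedule exists precisely when some number slightly below $Cf_1$ has a suitable divisor. Step 1 encodes a quadratic congruence in a question of this kind, and Step 2 constructs the limits.

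We reduce from the following problem, which Manders and Adleman~\cite{MA} proved NP-complete: given integers $0\leq r<N$ and $X\geq1$, is there an integer $t$ with
\begin{equation}\label{eq:qc}
1\leq t\leq X,\qquad t^2\equiv r\pmod N\,?
\end{equation}
We may assume that $X\leq N$. Replacing $(r,N,X)$ by $(C^2r,C^2N,CX)$ preserves the answer, so we may also assume that every solution $t$ is a multiple of $C$.

\subsection{Step 1}

Let
\[
h=16\,C(A+1)(B+C)N^2,\qquad F=h(h^2N^2-r).
\]

\begin{lemma}\label{lem:rem}
Let $1\leq t\leq X$ and $b=hN-t$. If $t$ solves~\eqref{eq:qc}, then $F\bmod b$ is a multiple of $C$ and is at most $N^2$. Otherwise, $F\bmod b>N^2$.
\end{lemma}
\begin{proof}
Write $t^2-r=jN+\rho$ with $0\leq\rho<N$, so that $-1\leq j\leq N$. Since $hN\equiv t\pmod b$, we have
\[
F\equiv h(t^2-r)\equiv jt+h\rho\pmod b.
\]
If $\rho=0$, then $j\geq0$ and $jt\leq N^2<b$. The remainder is $jt$, a multiple of $C$. If $\rho\geq1$, then $h>N^2+N$ gives
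\[
N^2<h-N\leq jt+h\rho\leq N^2+h(N-1)<b.\qedhere
\]
\end{proof}

\subsection{Step 2}

Put $b_-=hN-X$, $b_+=hN-1$, $a_\pm=Bb_\pm+C$ and $\varepsilon=N^2/F$. Note that $\varepsilon\leq2/h^3$. The cycle limits and the cost threshold are
\[
f_1=\frac FC,\qquad f_2=\frac{a_-}{b_-}\,f_1,\qquad f_3=a_+f_1,\qquad z=\frac{A+1}{(1-\varepsilon)f_1}.
\]
The limits $f_1$ and $f_3$ are integers. The instance uses $\lfloor f_2\rfloor$, which allows the same schedules as $f_2$.

\begin{lemma}\label{lem:V}
The optimum of~\eqref{eq:V} is at most $z$ if and only if~\eqref{eq:qc} has a solution.
\end{lemma}
\begin{proof}
Suppose that $t$ solves~\eqref{eq:qc}, and let $b=hN-t\in[b_-,b_+]$. Set
\[
q_1=\frac{F-(F\bmod b)}{C},\qquad q_2=\left(B+\frac Cb\right)q_1,\qquad q_3=(Bb+C)\,q_1.
\]
By Lemma~\ref{lem:rem}, $q_1$ is an integer in $[(1-\varepsilon)f_1,f_1]$. As $b$ divides $Cq_1$, the number $q_2$ is an integer too. The bounds on $b$ give $q_2\leq f_2$ and $q_3\leq f_3$. Since $q_3=bq_2$ is a common multiple of $q_1$ and $q_2$, the last two terms of the objective vanish. The cost is $A/q_1+(Bb+C)/q_3=(A+1)/q_1\leq z$.

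For the converse, let $\sigma=1/f_1-B/f_2-C/f_3$. By the choice of $h$,
\begin{align}
0\leq\sigma f_3&=\frac{C(a_+-a_-)}{a_-}\leq\frac{C}{h-1}<\frac14,\notag\\
\left(z-\frac{A+1}{f_1}\right)f_3&\leq2(A+1)\,\varepsilon a_+\leq\frac{4(A+1)(B+C)N}{h^2}<\frac14.\label{eq:eps}
\end{align}
Adding these estimates gives
\begin{equation}\label{eq:slack}
z<\frac A{f_1}+\frac B{f_2}+\frac C{f_3}+\frac1{2f_3}.
\end{equation}

Let $q$ be a feasible schedule of cost at most $z$. If $q_1$ or $q_2$ did not divide $q_3$, the last two terms of the objective would contribute at least $1/(2f_3)$, contrary to~\eqref{eq:slack}. Thus $q_3=aq_1=bq_2$ for positive integers $a$ and $b$. By~\eqref{eq:slack} again, the nonnegative numbers
\[
\frac A{q_1}-\frac A{f_1},\qquad\frac B{q_2}-\frac B{f_2},\qquad\frac C{q_3}-\frac C{f_3}
\]
sum to less than $1/(2f_3)$. Therefore,
\[
\abs{Bb+C-a}=q_3\abs{\frac B{q_2}+\frac C{q_3}-\frac1{q_1}}\leq f_3\left(\sigma+\frac1{2f_3}\right)<1.
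\]
It follows that $a=Bb+C$. The cost is then $(A+1)/q_1$, and so $q_1\geq(1-\varepsilon)f_1$.

Next, we locate $b$. If $b>b_+$, then $q_3\geq(a_++1)(1-\varepsilon)f_1>f_3$, because~\eqref{eq:eps} implies $\varepsilon(a_++1)<1$. If $b<b_-$, then
\[
\frac{q_2}{f_1}\geq\left(B+\frac Cb\right)(1-\varepsilon)\geq B+\frac C{b_-}+\frac1{(hN)^2}-\varepsilon(B+C)>\frac{f_2}{f_1},
\]
because $h>2(B+C)N^2$. Both cases violate a cycle limit. Hence $b=hN-t$ for some $1\leq t\leq X$.

Finally, $bq_2=(Bb+C)q_1$ shows that $b$ divides $Cq_1$, which lies in $[F-N^2,F]$. So $F\bmod b\leq N^2$, and $t$ solves~\eqref{eq:qc} by Lemma~\ref{lem:rem}.
\end{proof}

\subsection{Finalizing the reduction}

Take any system that is not linked, and give all components and modules cost $1$. After renumbering, there are modules $S\ni1$ and $S'\ni2$ with $3\in S\cap S'$, such that no module inside $S\cup S'$ contains both $1$ and $2$. The three components are distinct, since $1\notin S'$ and $2\notin S$. They receive the cycle limits of Step 2.

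Every component outside $S\cup S'$ receives cycle limit $1$. These components, and all modules that contain one of them, contribute a known constant $z_0$ to the cost. Every other module meets $\{1,2,3\}$ in at most one component, in $\{1,3\}$, or in $\{2,3\}$. The last two cases both occur, for $S$ and $S'$. If we ignore the remaining components of $S\cup S'$, the cost is therefore $z_0$ plus an objective of the form~\eqref{eq:V}. Its positive integer coefficients depend only on the system, and they are the ones we use in Steps 1 and 2.

Each value of this objective has denominator at most $f_1\lfloor f_2\rfloor f_3$, and $z=(A+1)C/(F-N^2)$. So a value that exceeds $z$ does so by at least $1/\Omega$, where $\Omega=Ff_1\lfloor f_2\rfloor f_3$. Give the remaining components of $S\cup S'$ the cycle limit $2n(\abs{\mods}+1)\Omega$. They never lower the cost, and at their limits they add at most $1/(2\Omega)$.

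By Lemma~\ref{lem:V}, the optimal cost is at most $z_0+z+1/(2\Omega)$ if and only if~\eqref{eq:qc} has a solution. All numbers can be computed in polynomial time. This proves Theorem~\ref{thm:main}(b). Its smallest case reads as follows.

\begin{theorem}
The decision version of \CMJ is NP-complete for three components, the two modules $\{1,3\}$ and $\{2,3\}$, and unit setup costs. In particular, finding optimal integer cycle times under the submodular costs of Levi et al.~\cite{Levi} is NP-hard for one fixed cost function on three components.
\end{theorem}

\section{Conclusions}

On a fixed hierarchy, a hardness result such as the one in~\cite{ST} needs positive setup costs of very different sizes. The reason is visible in Lemma~\ref{lem:structure}: components of similar frequency that share a module can be aligned at a profit, and much less frequent ones can follow them at little cost. In a system that is not linked, one component may have to follow two others that gain nothing directly from aligning with each other. This alone makes the problem NP-hard.

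The property of being linked is not monotone. With unit costs, the modules $\{1,3\}$ and $\{2,3\}$ give an NP-complete problem. Adding the module $\{1,2,3\}$ makes it polynomial, and placing a fourth component in this last module makes it NP-complete again.

Our exponent $\gamma(n)$ grows very quickly, and the algorithm is not meant for practical use. We do not know whether hierarchical systems admit an exact algorithm in which the exponents of both $K$ and $L$ are independent of $n$, at the price of a factor depending only on $n$. We also leave open whether the dichotomy extends from modules to all submodular cost functions.

\begin{thebibliography}{9}

\bibitem{CY}
T.~Cohen-Hillel and L.~Yedidsion.
The periodic joint replenishment problem is strongly NP-hard.
\emph{Mathematics of Operations Research}, 43(4):1269--1289, 2018.

\bibitem{DH}
G.~van Dijkhuizen and A.~van Harten.
Optimal clustering of frequency-constrained maintenance jobs with shared set-ups.
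\emph{European Journal of Operational Research}, 99(3):552--564, 1997.

\bibitem{Hei}
H.~A. Heilbronn.
On an inequality in the elementary theory of numbers.
\emph{Proceedings of the Cambridge Philosophical Society}, 33:207--209, 1937.

\bibitem{Levi}
R.~Levi, T.~Magnanti, J.~Muckstadt, D.~Segev, and E.~Zarybnisky.
Maintenance scheduling for modular systems: Modeling and algorithms.
\emph{Naval Research Logistics}, 61(6):472--488, 2014.

\bibitem{MA}
K.~L. Manders and L.~Adleman.
NP-complete decision problems for binary quadratics.
\emph{Journal of Computer and System Sciences}, 16(2):168--184, 1978.

\bibitem{Roh}
H.~Rohrbach.
Beweis einer zahlentheoretischen Ungleichung.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 177:193--196, 1937.

\bibitem{ST}
A.~S. Schulz and C.~Telha.
On the complexity of a maintenance problem for hierarchical systems.
arXiv:2312.17569, 2023.

\bibitem{STjrp}
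A.~S. Schulz and C.~Telha.
Integer factorization: Why two-item joint replenishment is hard.
\emph{Operations Research}, 72(3):1192--1202, 2024.

\bibitem{Seg}
D.~Segev.
The continuous-time joint replenishment problem: $\epsilon$-optimal policies via pairwise alignment.
Preprint, 2023.

\end{thebibliography}

\end{document}
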